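# Online Learning with Moving Landmarks: The Sensitivity of the Nyström Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Nyström methods move their landmark points during learning and refit the model after each move. We ask how far the space of models moves when one landmark does. For the Gaussian kernel in fixed dimension $d$, the direct perturbation bound grows faster than any power of the number $m$ of landmarks. We show that on the line the true Lipschitz constant is at most 1. For $d\ge2$, no smooth strictly positive definite kernel has a finite Lipschitz constant. After each landmark receives a small random offset of scale $s$, however, the Gaussian kernel is Lipschitz in expectation with constant $m^{1/d}/s$, and no such kernel does better, up to factors polynomial in $d$. As a result, offsets drawn once give full-rank online Nyström learning with kmeans landmarks $O(\sqrt{T\log T})$ regret relative to its Nyström spaces, even when a landmark moves in every round. Without offsets, three landmarks in the plane can cause linear regret.

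**Keywords:** Online Learning, Kernel Methods, Nyström Approximation, Smoothed Analysis.

## 1 Introduction

The Nyström method [2] fits a kernel model into a fixed budget by restricting it to the span of $m$ kernel functions centered at landmark points. Kmeans centroids make good landmarks [3], but an online learner does not know them in advance. The NOLANA algorithm of Si, Kumar and Li [1] therefore moves the landmarks by online kmeans. After each move, it carries the model to the new span by least squares.

The regret bound stated in [1] charges for every move and requires $O(\sqrt T)$ moves in $T$ rounds. The algorithm is used well outside that range: the best setting in Table 1 of [1] makes 5523 moves in 9298 rounds. One might expect late moves to be nearly free, since the $N$-th move of a centroid has length $O(1/N)$. This presumes that a short move of a landmark is a short move of the span, which is doubtful when the spanning functions are almost linearly dependent.

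In this paper we determine how far the span moves. For the Gaussian kernel on the line, it moves no faster than the landmark. In higher dimensions its speed is unbounded, but its average speed under offsets of scale $s$ has order $m^{1/d}/s$, which is optimal among smooth kernels. The reason is that averaging replaces the reciprocal of the distance to linear dependence by its logarithm. We deduce a regret bound that needs no limit on the number of moves and no assumption on conditioning. We also locate the required offset size up to a logarithm: $s\gg(\log T)/T$ gives sublinear regret, and $s\ll1/T$ does not.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 contains the sensitivity bounds, the algorithm and its regret. Section 5 constructs a stream on which offsets are necessary.

## 2 Related Work

Online Nyström methods handle changes of the feature map in several ways. NOGD [4] fixes its landmarks. PROS-N-KONS [5] and FORKS [6] reset the model when the map changes. The methods of [7, 8] only add landmarks, so their spans are nested. These works obtain strong guarantees under spectral decay, but they do not cover a fixed number of landmarks that move in every round. The closest work is [1]. We do not use its regret bound, whose derivation drops the cross terms caused by the moving comparator. Our results control those terms.

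Sensitivity to landmark positions has mostly been avoided rather than measured. Bauer et al. [9] observe spikes in sparse Gaussian process objectives at coincident inducing points. Terenin et al. [10] control conditioning by enforcing separation. Hutchings and Gauthier [11] prove smoothness in the landmarks for a surrogate criterion that contains no matrix inverse. Other stability results concern perturbed function values [12] or rounding errors [13]. We know of no earlier sensitivity bound for the Gaussian Nyström projection that is polynomial in $m$.

Several of our tools are borrowed. The perturbation model is that of smoothed analysis [14]. The upper bound uses the link between spherical length and random zeros [15] and Mahler's coefficient inequality [17]. Like Kane's bound on the Gaussian surface area of polynomial threshold functions [16], it counts sign changes along curves. The lower bound makes Mairhuber's point-swapping argument [18] quantitative, in the manner of the local exclusion estimates of Dyson and Lenard [19]. The step from path length to regret is Zinkevich's [20]. The hard stream uses the polynomial flat limit of kernel spaces [21].

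## 3 Online Learning with Moving Landmarks

Let $k$ be a strictly positive definite kernel on $\mathbb R^d$ with $k(x,x)=1$ and reproducing kernel Hilbert space $H$. Write $k_x=k(x,\cdot)$. We call $k$ *smooth* if $x\mapsto k_x\in H$ is $C^1$. For distinct landmarks $M=(u_1,\dots,u_m)$, let $P_M$ be the orthogonal projection onto the *Nyström space* $V_M=\operatorname{span}\{k_{u_i}\}$. The Nyström approximation $\bar K_M$ of a kernel matrix $K$ has entries $\langle k_{x_i},P_Mk_{x_j}\rangle$. In operator norm, therefore,
$$\|\bar K_M-\bar K_{M'}\|\le\|K\|\,\|P_M-P_{M'}\|.$$

A linear model on the Nyström features of $M$ is a function in $V_M$. The refit of [1] selects the function in the new space that best reproduces the old predictions at the new landmarks. Throughout, we take it at full rank and without ridge ($r=m$ and $\theta=0$ in [1]). It is then interpolation, that is, $f\mapsto P_{M'}f$.

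In round $t$ the learner has a Nyström space $V_t$ with projection $P_t$, and a model $f_t\in V_t$. It pays $L_t(f_t)$, where
$$L_t(f)=\tfrac\lambda2\|f\|^2+\ell(y_t,f(x_t)),\qquad\lambda\ge0.$$
The loss $\ell(y,\cdot)$ is convex, with subgradients bounded by $L$ on $[-U,U]$. We study
$$\mathrm{Reg}_T=\sup_{\|f\|\le U}\sum_{t=1}^T\big(L_t(f_t)-L_t(P_tf)\big).\tag{1}$$
For fixed landmarks this is the usual regret within the Nyström space. The regret against $f$ itself is at most (1) plus the approximation error $\sum_t(L_t(P_tf)-L_t(f))$, which does not depend on how the model is updated.

Our main example is the Gaussian kernel $k(x,y)=e^{-|x-y|^2/2}$. Other bandwidths follow by rescaling. It satisfies $\|k_x-k_y\|\le|x-y|$, and for each center $c$ the functions
$$k_c(x)\,(x-c)^\alpha/\sqrt{\alpha!},\qquad\alpha\in\mathbb N^d,\tag{2}$$
form an orthonormal basis of $H$ [22]. Let $D\ge1$ be the least integer with $\binom{D+d}{d}\ge m$. Since $\binom{D+d}d\ge(1+D/d)^d$, we have $D\le d\,m^{1/d}$. In all five datasets of Table 2 of [1], $D\le2$.

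## 4 Proposed Method

We first bound the effect of a single move. We then give the learning algorithm and sum the effects of its moves.

### 4.1 Perturbed Nyström Approximation

Fix all landmarks except one, called $u$, and let $W$ be the span of the kernel functions of the fixed ones. Put
$$\gamma(u)=(I-P_W)k_u,\qquad\rho(u)=\|\gamma(u)\|,\qquad e(u)=\gamma(u)/\rho(u).$$
Then $P_M=P_W+e(u)\otimes e(u)$. If $M'$ replaces $u$ by $u+v$, it follows that
$$\|P_{M'}-P_M\|=\sin\angle\big(\gamma(u),\gamma(u+v)\big).\tag{3}$$

For the Gaussian kernel, the direct estimate of (3) is $|v|/\rho(u)$. This is poor for *every* placement of many landmarks in a ball of radius $r$. Indeed, center (2) at the center of the ball. Some nontrivial combination of the $k_{u_i}$ has no terms of degree below $D$, and the remaining terms of each $k_{u_i}$ have norm at most $r^D/\sqrt{D!}$. The landmark with the largest coefficient in absolute value thus has
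$$1/\rho\ge\sqrt{D!}\,/(m\,r^D).\tag{4}$$

**Landmarks on a Line:** In one dimension the factor $1/\rho$ can be removed altogether.

**Theorem 4.1.** *For the Gaussian kernel with $d=1$ and any $m$, we have $\|P_{M'}-P_M\|\le|v|$.*

*Proof.* Away from the fixed landmarks,
$$\rho(u)\|e'(u)\|=\|(I-P_M)\partial_uk_u\|=\sup\{f'(u):\ f\perp V_M,\ \|f\|\le1\}.$$
Such an $f$ vanishes at all landmarks. Write $f=k_u\sum_{j\ge1}a_j(x-u)^j$ and $g=f/(x-u)$. By (2), $\|g\|^2=\sum_j a_j^2(j-1)!\le\|f\|^2$. Also $g$ vanishes at the fixed landmarks, so $g\perp W$. Hence
$$f'(u)=g(u)=\langle g,\gamma(u)\rangle\le\rho(u),$$
and $\|(e\otimes e)'\|=\|e'\|\le1$.

As $u$ tends to a fixed landmark $w$, the vector $\gamma(u)/(u-w)$ tends to $(I-P_W)\partial_wk_w$. This is nonzero because $xe^{wx}$ is not a finite combination of exponentials. So $e\otimes e$ extends continuously across $w$, and integration gives the claim. ∎

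The constant 1 is attained for $m=1$ as $v\to0$.

**Random Offsets:** In general dimension, take $u_i=c_i+\xi_i$ with independent $\xi_i\sim N(0,s^2I_d)$. The *smoothed Lipschitz constant* $\Lambda=\Lambda(m,d,s)$ is the least number such that
$$\mathbb E\|P_{M'}-P_M\|\le\Lambda|v|\tag{5}$$
for all centers $c_1,\dots,c_m$, every choice of the moving landmark, and all $v$.

Below, $\xi\sim N(0,s^2I_d)$ and $\phi$ is the density of $N(0,s^2)$. We write $\kappa=-\mathbb E\log|g|=0.635\ldots$ for a standard normal $g$. The first lemma replaces $1/\rho$ by $\log(1/\rho)$.

**Lemma 4.2.** *Suppose the functions of $H$ extend holomorphically to the tube $\{z\in\mathbb C^d:|\operatorname{Im}z|<R\}$, and that $\sum_j|h_j(z)|^2\le A^2$ there for every orthonormal system $(h_j)$. Let $0<s\le R$, fix $W$, and suppose $\mathbb E\log(1/\rho(c+\xi))\le\Gamma$ for all $c$. Then for all $c$ and $v$,*
$$\mathbb E\,\angle\big(\gamma(c+\xi),\gamma(c+\xi+v)\big)\le\sqrt{\frac\pi2}\cdot\frac{\log A+\kappa+\Gamma}{\log(R/s)+\kappa}\cdot\frac{|v|}s.$$

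*Proof.* Let $(h_j)$ be an orthonormal basis of $W^\perp$. Set $F=\sum_jg_jh_j$, with independent standard normal $g_j$ that are independent of $\xi$. By the mean value inequality, $\sum_j|h_j|^2$ converges locally uniformly. A Gaussian series with this property is almost surely holomorphic [23, Lemma 2.2.3].

At real points, $F$ has covariance $\langle\gamma(x),\gamma(x')\rangle$. So $F(x)$ and $F(x')$ have opposite signs with probability $\angle(\gamma(x),\gamma(x'))/\pi$. The expected angle is therefore at most $\pi\,\mathbb E\nu$, where $\nu$ counts the zeros of $F$ on the segment from $c+\xi$ to $c+\xi+v$.

Let $a=v/|v|$ and define
$$S(x)=\sum_{w\in\mathbb R:\ F(x+wa)=0}\log^+\frac R{|w|}.$$
We have $\mathbb E\log|F(z)|\le\log A$ in the tube, and $\mathbb E\log|F(x)|=\log\rho(x)-\kappa$ at real $x$. Apply Jensen's formula to $w\mapsto F(x+wa)$ on discs with radii increasing to $R$. This gives $\mathbb E_FS(x)\le\log A+\kappa+\log(1/\rho(x))$, and so
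$$\mathbb E\,S(c+ya+\xi)\le\log A+\kappa+\Gamma\qquad(y\in\mathbb R).\tag{6}$$

Write $\xi=\xi^\perp+ta$ with $\xi^\perp\perp a$, and condition on $F$ and $\xi^\perp$. Let $Z$ be the set of real zeros of $z\mapsto F(c+\xi^\perp+za)$, which is almost surely discrete. Then
$$\mathbb E_t\,\nu=\int_0^{|v|}\sum_{z\in Z}\phi(z-y)\,dy.\tag{7}$$
Since $\phi(b+w)+\phi(b-w)\ge2\phi(b)e^{-w^2/2s^2}$, we also have
$$\begin{aligned}\mathbb E_t\,S(c+ya+\xi)&=\sum_{z\in Z}\int\log^+\frac R{|w|}\;\phi(z-y-w)\,dw\\&\ge\sum_{z\in Z}\phi(z-y)\int\log^+\frac R{|w|}\;e^{-w^2/2s^2}dw\\&\ge\sqrt{2\pi}\,s\,\big(\log(R/s)+\kappa\big)\sum_{z\in Z}\phi(z-y).\end{aligned}$$
Integrate over $y\in[0,|v|]$, take expectations, and use (6) and (7). ∎

The second lemma bounds $\Gamma$ wherever the fixed landmarks lie.

**Lemma 4.3.** *For the Gaussian kernel, any $m-1$ fixed landmarks and any $c$,*
$$\mathbb E\log\frac1{\rho(c+\xi)}\le\frac{ds^2}2+D\Big(\log\big(1+d\sqrt D/s\big)+\log(2\sqrt d)+\kappa\Big).$$

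*Proof.* Translate so that $c=0$. Polynomials of degree at most $D$ form a space of dimension at least $m$. So one of them, $p=\sum p_\alpha x^\alpha$, vanishes at the fixed landmarks and has $\sum p_\alpha^2\,\alpha!=1$. By (2), $pk_0$ is a unit vector orthogonal to $W$. Thus
$$\rho(x)\ge|p(x)|\,e^{-|x|^2/2}.\tag{8}$$
Let $\xi'$ be an independent copy of $\xi$, and let $\zeta=\xi+i\xi'$. We bound $\mathbb E\log|p(\zeta)|$ from below and then compare it with $\mathbb E\log|p(\xi)|$.

Let $\mathcal M(p)$ be the geometric mean of $|p|$ on the unit torus. In one variable, the formulas of Viète and Jensen give $|p_j|\le\binom Dj\mathcal M(p)$ [17]. Apply this one variable at a time, noting that the coefficient of $z_1^{\alpha_1}$ has degree at most $D-\alpha_1$. We obtain
$$|p_\alpha|\le\mu_\alpha\mathcal M(p),\qquad\mu_\alpha=\frac{D!}{\alpha!\,(D-|\alpha|)!}.$$
Use this for $z\mapsto p(|\zeta_1|z_1,\dots,|\zeta_d|z_d)$, and take logarithms and expectations. The phases of the $\zeta_j$ are uniform and independent of their moduli, and $\mathbb E\log|\zeta_j|=\log s+\log 2-\kappa>\log s$. Hence $|p_\alpha|\le\mu_\alpha s^{-|\alpha|}e^{\mathbb E\log|p(\zeta)|}$. Since $\alpha!\le D^{|\alpha|}$, the multinomial theorem gives
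$$1\le\sum_\alpha|p_\alpha|D^{|\alpha|/2}\le\big(1+d\sqrt D/s\big)^D\,e^{\mathbb E\log|p(\zeta)|}.\tag{9}$$

Next write $\xi'=ba$ with $b=|\xi'|$, and $\xi=\xi^\perp+ta$ with $\xi^\perp\perp a$. Condition on $\xi'$ and $\xi^\perp$. The polynomial $q(w)=p(\xi^\perp+wa)$ is almost surely nonzero, and $p(\zeta)/p(\xi)=q(t+ib)/q(t)$. Each of its at most $D$ roots $z$ satisfies
$$\mathbb E_t\log\frac{|t+ib-z|}{|t-z|}\le\mathbb E_t\log\Big(1+\frac b{|t-\operatorname{Re}z|}\Big)\le\mathbb E_t\log\Big(1+\frac b{|t|}\Big),$$
because $|t-\operatorname{Re}z|$ stochastically dominates $|t|$. Averaged over $b$, the last expression equals $\mathbb E\log((|t|+b)/s)+\kappa$, which is at most $\log(2\sqrt d)+\kappa$. Therefore
$$\mathbb E\log|p(\zeta)|-\mathbb E\log|p(\xi)|\le D\big(\log(2\sqrt d)+\kappa\big).$$
Combine this with (8) and (9). ∎

**Theorem 4.4.** *For the Gaussian kernel, all $m$ and $d$, and $0<s\le1/\sqrt d$,*
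$$\Lambda\le\frac{9D}s\le\frac{9d\,m^{1/d}}s.$$

*Proof.* Condition on the fixed landmarks. The squared moduli of the basis functions (2) at $z\in\mathbb C^d$ sum to $e^{2|\operatorname{Im}z|^2}$. By Bessel's inequality, Lemma 4.2 applies with $R=\sqrt D$ and $\log A=D$.

Put $\beta=\log(\sqrt D/s)$, so that $\beta\ge\frac12\log d$. Lemma 4.3 allows $\Gamma=\frac12+D(4\beta+2\log2+\kappa)$. Then
$$\log A+\kappa+\Gamma\le D\big(4\beta+\tfrac32+2\log2+2\kappa\big)\le7D(\beta+\kappa).$$
The claim follows from (3) and $7\sqrt{\pi/2}<9$. ∎

The bound is linear in $D$, whereas (4) is superexponential in $D$.

**A Matching Lower Bound:** No smooth kernel improves the order in $m$ or $s$. The idea is that exchanging two nearby landmarks reverses the orientation of the Nyström space, so the space must travel far during the exchange.

**Theorem 4.5.** *For every smooth kernel, $d\ge2$, $m\ge2$ and $s>0$,*
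$$\Lambda\ge\frac{m^{1/d}}{330\,d^2s}.$$
*In particular, $M\mapsto P_M$ is not Lipschitz.*

*Proof.* Take all centers to be 0, so the landmarks are i.i.d. Let $\omega(M)$ be the exterior product $k_{u_1}\wedge\dots\wedge k_{u_m}$, normalized to unit length. It is $C^1$ where the landmarks are distinct, and it changes sign when two of them are exchanged. As a function of $u_a$ alone, it is the product of $e(u_a)$ with a fixed orthonormal basis of $W$. Let $\partial_{a,j}$ be the derivative in coordinate $j$ of $u_a$. Then (3), (5) and Fatou's lemma give
$$\mathbb E\|\partial_{a,j}\,\omega\|\le\Lambda.\tag{10}$$

Choose a power of two $J\in[m,2m)$. Write $J=n_1\cdots n_d$, where the $n_j$ are powers of two within a factor 2 of each other. Thus $n_j\ge m^{1/d}/2$. Cut axis $j$ into $n_j$ intervals of equal $N(0,s^2)$ probability. This produces $J$ boxes, each of probability $1/J$. An interval has *rank* $i\ge1$ if it is the $i$-th from the nearer end of its axis. Let $i(Q)$ be the least rank among the sides of a box $Q$.

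Consider an interval of rank $i$ and probability $1/n$. Let $\Phi$ be the distribution function of $N(0,s^2)$, and let $\Psi$ be the distribution function conditioned on the interval. The Mills ratio bound $s\phi\ge\sqrt{2/\pi}\min(\Phi,1-\Phi)$ gives $sn\phi\ge\sqrt{2/\pi}\;i\,\Psi(1-\Psi)$ on the interval. For independent $t,t'$ with law $\Psi$ and a vector-valued $C^1$ function $w$, it follows that
$$\mathbb E\|w(t)-w(t')\|\le\int2\Psi(1-\Psi)\|w'\|\le\frac{\sqrt{2\pi}\,s}{i}\,\mathbb E\|w'(t)\|.\tag{11}$$

Let $\mathcal E$ be the event that $Q$ contains $u_a$, $u_b$ and no other landmark. Condition on $\mathcal E$ and on the other landmarks. The $2d$ coordinates of $u_a,u_b$ are independent, and $\omega$ has mean zero by antisymmetry. So an independent copy $\tilde\omega$ satisfies $\mathbb E\|\omega-\tilde\omega\|\ge\mathbb E\|\omega\|=1$.

Pass from $\omega$ to $\tilde\omega$ by resampling one coordinate at a time, and apply (11) at each step. This is valid because, for $d\ge2$, almost every coordinate line avoids the set $\{u_a=u_b\}$. We get
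$$i(Q)\Pr(\mathcal E)\le\sqrt{2\pi}\,s\;\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j\big(\|\partial_{a,j}\omega\|+\|\partial_{b,j}\omega\|\big)\Big].$$
Sum over boxes and pairs. In any outcome, each landmark takes part in at most one of these events. By (10),
$$\binom m2\frac{(1-1/J)^{m-2}}{J^2}\sum_Qi(Q)\le\sqrt{2\pi}\,s\,m\,d\,\Lambda.$$

The factor before the sum is at least $m^2/(4eJ^2)$. On axis $j$, the interval containing $t$ has rank at least $n_j\min(\Phi(t),1-\Phi(t))$. The minimum of $d$ independent uniform variables on $[0,\frac12]$ has mean $1/(2d+2)$, so $\sum_Qi(Q)\ge Jm^{1/d}/(4d+4)$. Using $J<2m$,
$$\Lambda\ge\frac{m^{1/d}}{32e\sqrt{2\pi}\,d(d+1)s}\ge\frac{m^{1/d}}{330\,d^2s}.$$
A finite Lipschitz constant would bound $\Lambda$ for all $s$, which is impossible as $s\to0$. ∎

For the Gaussian kernel with fixed $d\ge2$ and $s\le1/\sqrt d$, Theorems 4.4 and 4.5 give $\Lambda=\Theta(m^{1/d}/s)$.

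### 4.2 Online Learning with Perturbed Nyström Approximation

Algorithm 1 runs thresholded online kmeans as in [1], but keeps each landmark at a fixed random offset from its centroid. The clustering never sees the offsets, so (5) applies to every move.

> **Algorithm 1: NOLANA with offsets**
>
> **Input:** distinct centroids $c_1,\dots,c_m$, threshold $\epsilon\ge0$, scale $s$, radius $U$, step sizes $\eta_t$.
>
> Draw $\xi_1,\dots,\xi_m$ once. The landmarks are always $u_i=c_i+\xi_i$. Set $N_i=1$ and $f_1=0$.
>
> For $t=1,\dots,T$:
> 1. Predict $f_t(x_t)$, receive $y_t$, and take a subgradient $g_t$ of $\ell(y_t,\cdot)$ at $f_t(x_t)$.
> 2. Let $f_t^+=(1-\eta_t\lambda)f_t-\eta_tg_tP_tk_{x_t}$, scaled down to norm $U$ if it is longer.
> 3. Let $c_q$ be the centroid nearest to $x_t$. If $|x_t-c_q|^2\ge\epsilon$, set $c_q\leftarrow(N_qc_q+x_t)/(N_q+1)$ and increase $N_q$ by one.
> 4. Refit: $f_{t+1}=P_{t+1}f_t^+$.

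If $\lambda>0$, $U=L/\lambda$ and $\eta_t\lambda\le1$, the scaling in step 2 never occurs. The case $s=0$ is then full-rank NOLANA with one gradient step on $L_t$ per round.

### 4.3 Analysis

**Time and Budget:** The offsets take $md$ extra numbers and one vector addition per move. The budget remains $O(md+m^2)$, and the order of the running time is unchanged.

**Regret Analysis:** We assume that the stream is chosen independently of the offsets. It is otherwise arbitrary.

**Theorem 4.6.** *Use the Gaussian kernel and $0<s\le1/\sqrt d$. Let the inputs and initial centroids lie in a convex set of diameter $\Delta$. Put*
$$B=\frac{9D}s\,\Delta\,m\log\Big(1+\frac Tm\Big),\qquad\bar L=L+\lambda U,\qquad\eta_t=\eta=\frac U{\bar L}\sqrt{\frac{1+4B}T}.$$
*Then for every threshold $\epsilon\ge0$,*
$$\mathbb E\,\mathrm{Reg}_T\le U\bar L\sqrt{(1+4B)\,T}.\tag{12}$$
*For $d=1$, the same bound holds deterministically with $s=0$ and with $9D/s$ replaced by 1.*

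*Proof.* A centroid with count $N$ moves by at most $\Delta/(N+1)$. If centroid $i$ is updated $\tau_i$ times, the total distance traveled is at most
$$\Delta\sum_i\log(1+\tau_i)\le\Delta m\log(1+T/m).$$
The centroids do not depend on the offsets. By Theorem 4.4, the path length $Y=\sum_t\|P_{t+1}-P_t\|$ has $\mathbb EY\le B$. For $d=1$, Theorem 4.1 gives $Y\le B$ with the modified $B$.

Fix $f$ with $\|f\|\le U$, and let $h_t=P_tf$. Since $f_t,h_t\in V_t$, the projected gradient inequality gives
$$L_t(f_t)-L_t(h_t)\le\frac{\|f_t-h_t\|^2-\|f_t^+-h_t\|^2}{2\eta}+\frac{\eta\bar L^2}2.$$
Since $h_{t+1}\in V_{t+1}$ and all these vectors have norm at most $U$,
$$\|f_{t+1}-h_{t+1}\|^2\le\|f_t^+-h_{t+1}\|^2\le\|f_t^+-h_t\|^2+4U^2\|P_{t+1}-P_t\|.$$
Summing gives a bound that is uniform in $f$:
$$\mathrm{Reg}_T\le\frac{U^2(1+4Y)}{2\eta}+\frac{\eta\bar L^2T}2.$$
Take expectations and substitute $\eta$. ∎

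For fixed $m$ and $s$, (12) is $O(\sqrt{T\log T})$ even with $T$ landmark updates, where the bound stated in [1] is linear. Estimating each move directly would instead put the factor (4) into $B$.

The offsets change the usual kmeans bound on the approximation error only slightly. We have $L_t(P_tf)-L_t(f)\le LU\|(I-P_t)k_{x_t}\|$, and
$$\mathbb E\|(I-P_t)k_{x_t}\|^2\le\min_i|x_t-c_i^t|^2+ds^2,$$
where $c_i^t$ is centroid $i$ in round $t$.

The learner can also be compared with one that knows the final landmarks in advance. For $f\in V_{T+1}$ with $\|f\|\le U$, we have $L_t(P_tf)-L_t(f)\le LU\|P_t-P_{T+1}\|$. Apply (5) to one landmark at a time. The expected regret against the best such $f$ is then at most (12) plus
$$\frac{9DLU}s\sum_{t,i}|c_i^t-c_i^{T+1}|.$$
This extra term is $O(\sqrt T)$ whenever the centroids settle at rate $t^{-1/2}$.

## 5 A Hard Data Stream

We now show that online kmeans itself can drive the landmarks into the singularities behind Theorem 4.5.

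**Theorem 5.1.** *Take the Gaussian kernel, $d=2$, $m=3$, $\epsilon=0$ and the hinge loss. Fix $U\ge35$ and $0\le\lambda\le10^{-5}$. There are fixed initial centroids and, for each large $T$, a stream in the disc of radius $\frac12$ with the following property. If $s=o(1/T)$, including $s=0$, then with probability tending to one, Algorithm 1 has*
$$\mathrm{Reg}_T\ge T/9$$
*for all step sizes $\eta_t\ge0$ with $\eta_t\lambda\le1$.*

*Proof.* Let $n=2\lfloor T/8\rfloor$, $h=1/(8n)$ and $a_N=2^{-5/4}/\sqrt{N+1}$. Put $\delta=a_{n-1}$, so that $\delta^2=\sqrt2\,h$. The initial centroids are $(0,0)$ and $(\pm a_1,0)$.

**Stage one.** All labels in this stage are $+1$. For $N=1,\dots,n-2$, present the two points $(\pm p_N,0)$, where $p_N=(N+1)a_{N+1}-Na_N$. We have $a_N/2<p_N<a_N$, the first inequality being equivalent to $(N+1)^3>(N+\frac12)^2(N+2)$. So these points move the outer centroids from $(\pm a_N,0)$ to $(\pm a_{N+1},0)$.

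Next present the origin $n-2$ times, and then $(0,\frac18)$. The centroids are now $(\pm\delta,0)$ and $(0,h)$, and the middle one has count $n$.

**Stage two.** For $N=n,\dots,2n-1$, put $\sigma=(-1)^{N-n}$ and $r_N=(2N+1)h\in(\frac14,\frac12)$. Present $(0,-\sigma r_N)$ with label $-\sigma$. By induction, the middle centroid is at $(0,\sigma h)$ with count $N$. It is the nearest centroid because $(4N+3)h^2<h<\delta^2$, and the update sends it to $(0,-\sigma h)$.

The two stages take $4n-5$ rounds. Fill the remaining $O(1)$ rounds with the point $(0,h)$, labeled $+1$.

**The Nyström spaces.** With probability tending to one, all offsets have length at most $\sqrt{s/T}=o(\delta^2)$. We work on this event, where all errors below are uniform in $t$ and in the step sizes. In coordinates $(z_1,z_2)$, define
$$\psi_0=k_0,\qquad\psi_1=z_1k_0,\qquad\psi_\pm=\tfrac12\big(z_1^2\mp\sqrt2\,z_2\big)k_0.$$
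By (2), these four functions are orthonormal. Taylor expansion in $H$ gives
$$k_{(0,\sigma h)}\to\psi_0,\qquad\frac{k_{(\delta,0)}-k_{(-\delta,0)}}{2\delta}\to\psi_1,\qquad\frac{k_{(\delta,0)}+k_{(-\delta,0)}-2k_{(0,\sigma h)}}{\delta^2}\to2\psi_\sigma-\psi_0,$$
where $\psi_\sigma$ means $\psi_+$ or $\psi_-$ according to the sign of $\sigma$. The offsets do not change these limits, since $u\mapsto k_u$ is 1-Lipschitz.

In stage two, $P_t$ is therefore within $o(1)$ of the projection onto $\operatorname{span}(\psi_0,\psi_1,\psi_\sigma)$. Because $\psi_+\perp\psi_-$, each refit leaves the model within $o(1)$ of $\operatorname{span}(\psi_0,\psi_1)$.

**The learner's loss.** Put $\alpha_t=\langle f_t,\psi_0\rangle$. The function $\psi_1$ vanishes on the vertical axis. So in every round of stage two except the first,
$$f_t(x_t)=\alpha_tk_0(x_t)+o(1).$$
Consider a round $t$ of this stage with label $+1$, followed by a round with label $-1$. If $\alpha_t<0$, round $t$ costs at least $1-o(1)$.

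If $\alpha_t\ge0$, then $\langle f_t^+,\psi_0\rangle\ge0$, because $g_t\le0$ and $\langle P_tk_{x_t},\psi_0\rangle=k_0(x_t)+o(1)>0$. Hence $\alpha_{t+1}\ge-o(1)$, and round $t+1$ costs at least $1-o(1)$. There are $n/2-1$ disjoint pairs of this kind, so the learner pays at least $T/8-o(T)$.

**The comparator's loss.** Take
$$f^*=3\psi_0-24\sqrt2\,\psi_+=3\big(1+8z_2-4\sqrt2\,z_1^2\big)k_0,\qquad\|f^*\|^2=1161<35^2.$$
In stage two, $P_tf^*=f^*+o(1)$ when the label is $-1$, and $P_tf^*=3\psi_0+o(1)$ when it is $+1$. In both cases the margin exceeds 2, so the hinge loss is zero.

At the points of stage one, $f^*\ge1.4$. Moreover, $|P_tf^*(x_t)-f^*(x_t)|$ is at most 35 times the distance from $x_t$ to the nearest landmark. That distance is below $0.01$ in all but $O(1)$ rounds of the stage. The total hinge loss of the $P_tf^*$ is thus $O(1)$, and
$$\sum_tL_t(P_tf^*)\le581\lambda T+O(1)\le0.006\,T+O(1).$$
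The claim follows from $\frac18-0.006>\frac19$. ∎

Theorem 4.6 gives $\mathbb E\,\mathrm{Reg}_T=o(T)$ once $sT/\log T\to\infty$. With Theorem 5.1, this places the critical offset size at $1/T$, up to a logarithm.

## 6 Conclusion

We determined how sensitive the Gaussian Nyström space is to its landmarks. It is 1-Lipschitz on the line. In each fixed higher dimension, its smoothed Lipschitz constant has order $m^{1/d}/s$, the least possible for a smooth kernel. Offsets drawn once therefore allow online kmeans to move the landmarks in every round, while the unperturbed method can have linear regret. The results assume exact arithmetic, the full-rank refit without ridge, and streams independent of the offsets. Rank truncation, the sharp dependence on $d$, and a version of Theorem 5.1 for a fixed threshold $\epsilon>0$ remain open.
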